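# On the Size of Hyper-Parameter Grids for Bayesian Composite Risk Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Chen and Xu solve their Bayesian composite risk control model by projecting the posterior hyper-parameter, after each observation, onto a grid of prescribed size. We ask how large this grid must be. For the Dirichlet–categorical model with $K$ outcomes and horizon $T$, the answer depends on the inner risk measure. If it is the expectation, any given accuracy is attained with a number of points independent of $T$. If it is any other spectral risk measure with bounded spectrum, however close to the expectation, every deterministic grid with fewer than $cT^{K-1}$ points per stage loses a fixed amount on a problem with one convex decision. Up to a constant factor, the grid must then be as large as the set of all reachable posteriors. Randomized rounding removes this obstruction. In the worst case over priors of sample size at least $T$, the number of points necessary and sufficient for accuracy $\varepsilon$ has order $\min\{T,\varepsilon^{-2}\}^{K-1}$ with randomization and $T^{K-1}$ without it. The proofs extend a recent lower bound for deterministic approximate counting from worst-case inputs to arbitrarily weakly contaminated random inputs.

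## 1 Introduction

In a Bayes-adaptive stochastic optimal control problem or Markov decision process (SOC/MDP), the decision maker (DM) does not know the law of the noise and carries a posterior distribution as part of the state. Lin, Ren and Zhou [9] made this model risk averse by applying a risk measure to the posterior at every stage. Ma, Chen and Xu [12] added an inner risk measure for the noise itself. Their Bayesian composite risk (BCR) model thus treats epistemic and aleatoric uncertainty separately.

The posterior state makes the model expensive to solve. With $K$ outcomes and a Dirichlet prior, there are $\binom{t+K-1}{K-1}$ possible posteriors after $t$ observations. The method of [12, Section 6] keeps a limited number of hyper-parameters at each stage and projects every Bayesian update back onto this grid. Its error analysis uses a projection tolerance of order $1/T$, which is too small to merge distinct count vectors, while its experiments cap the grid at 10 to 100 points. It is therefore natural to ask how many points are really needed.

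One would expect a small number. The posterior concentrates as data accumulate, and several related models simply hold it fixed inside the Bellman equation [15, 18, 19]. Approximation schemes for the model without an inner risk measure are given in [9, 10]. For risk-neutral partially observed control, belief grids and finite-memory policies have approximation guarantees [7, 11]. Statistical hypotheses can even be tested consistently with a bounded number of time-varying memory states [5]; see [3] for a survey.

We show that this expectation is correct for the model of [9] and fails once the inner risk measure is risk averse. The main contributions are as follows.

- **Modeling.** We consider all grids that are updated recursively from the observations, whatever their construction. A grid is judged by the true BCR objective of the best policy that uses it (Section 3).

- **Lower bounds.** With a risk-averse inner measure, deterministic grids need order $T^{K-1}$ points, even when the prior is already sharply concentrated. The same holds for every fixed prior if the outer measure dominates the mean (Theorem 1). Under a further condition on the spectrum, smaller grids also make the value computed by the recursion of [12] wrong by a fixed amount (Theorem 2).

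- **Upper bounds.** With a risk-neutral inner measure, a deterministic grid whose size does not depend on the horizon or the prior suffices (Theorem 3). For general inner measures and prior sample size at least $T$, we give a randomized grid whose size has the optimal order in both $T$ and $\varepsilon$ (Theorems 4 and 5).

The closest earlier work concerns data streams. Wang [17] proved that a deterministic algorithm which approximates $K$ counts on every input needs essentially as much memory as exact counting. Related bounds appear in [1, 4, 13]. A worst-case bound does not suffice here. A mildly risk-averse DM guards only against small changes in the law of each observation, and a bad input may be exponentially unlikely under all such changes. Proposition 1 gives the bound $cT^{K-1}$, for fixed $K$, against sources of this kind, which were introduced by Santha and Vazirani [14]. Its proof combines an averaging argument modeled on Wang's potential function with their idea that such a source cannot supply a fair coin. Proposition 2 gives the sharp exponent for randomized algorithms.

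Section 2 collects notation and basic estimates, and Section 3 defines the grid model. Section 4 proves the counting bounds, which Section 5 applies to the control problem. Section 6 contains the upper bounds, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Bayesian composite risk measures

Observations take values in $\Xi=\{1,\dots,K\}$, where $K\ge2$, and we put $d=K-1$. The parameter $\theta$ ranges over the probability simplex $\Delta\subset\mathbb R^K$, with $P_\theta(\xi=i)=\theta_i$. For $h\in(0,\infty)^K$, let $\mu_h$ be the Dirichlet distribution with hyper-parameter $h$. Its *sample size* is $|h|=\sum_i h_i$ and its mean is $m(h)=h/|h|$. Observing $\xi$ changes $h$ to $h+e_\xi$, where $e_1,\dots,e_K$ are the unit vectors.

We identify a function of $\xi$ with a vector $Z\in\mathbb R^K$ and write
$$\operatorname{osc}Z=\max Z-\min Z,\qquad \operatorname{tv}(\theta,p)=\tfrac12\|\theta-p\|_1 .$$
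For $v\in\mathbb R^K$, the vector of its first $d$ coordinates is denoted by $\underline v$. In particular, $\underline e_K=0$.

**Assumption 1.** (a) The inner risk measure $\rho_{P_\theta}$ is spectral, with a nondecreasing spectrum $\sigma:[0,1]\to[0,L]$ of integral one. (b) The outer risk measure $\rho_\mu$ is monotone and translation equivariant. There is a constant $\kappa$ such that $|\rho_\mu(Y)|\le\kappa\|Y\|_{L^2(\mu)}$ for all $\mu$ and all bounded $Y$.

Condition (a) covers the expectation, the average value-at-risk (AVaR), their convex combinations and Gini's measure. Condition (b) covers these as well. By Chebyshev's inequality it also covers $\mathrm{VaR}^\alpha$ for $0<\alpha<1$, with $\kappa=\min\{\alpha,1-\alpha\}^{-1/2}$. Assumption 1 is in force throughout.

Let $w(p)=\int_{1-p}^1\sigma(u)\,du$. This function is concave, nondecreasing and $L$-Lipschitz, and
$$\rho_{P_\theta}(Z)=\min Z+\int_{\min Z}^{\max Z}w\big(P_\theta(Z>u)\big)\,du. \tag{2.1}$$
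We call the inner measure *risk averse* if it is not the expectation, that is, if $w$ is not the identity. The BCR measure $\varrho_h=\rho_{\mu_h}\circ\rho_{P_\theta}$ is monotone and translation equivariant on $\mathbb R^K$, and hence nonexpansive in the supremum norm.

**Lemma 1.** *Let $\kappa_1=\kappa\sqrt K/2$. The following hold for all $Z$, all $h$ and all $\theta,p\in\Delta$.*

*(i) $|\rho_{P_\theta}(Z)-\rho_{P_p}(Z)|\le L\operatorname{tv}(\theta,p)\operatorname{osc}Z$.*

*(ii) $|\varrho_h(Z)-\rho_{P_p}(Z)|\le L\big(\operatorname{tv}(m(h),p)+\kappa_1|h|^{-1/2}\big)\operatorname{osc}Z$.*

*(iii) If the inner measure is risk averse, then $\chi=2w(1/2)-1$ lies in $(0,1]$ and*
$$\rho_{P_\theta}(Z)\ge\theta\cdot Z+\chi\sum_{i<j}\theta_i\theta_j|Z_i-Z_j| .$$

**Proof.** Part (i) follows from (2.1).

Part (ii). The Dirichlet variance formula gives
$$\mathbb E_{\mu_h}\operatorname{tv}(\theta,m(h))^2\le\frac K4\,\mathbb E_{\mu_h}\|\theta-m(h)\|_2^2\le\frac{K}{4|h|}. \tag{2.2}$$
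Apply Assumption 1(b) to $Y=\rho_{P_\theta}(Z)-\rho_{P_{m(h)}}(Z)$. Then use Part (i) to bound $Y$ and to pass from $m(h)$ to $p$.

Part (iii). The function $w(p)-p$ is concave, vanishes at $0$ and $1$, and is not identically zero. Hence $\chi>0$ and $w(p)-p\ge\chi\min\{p,1-p\}\ge\chi p(1-p)$. Substitute this into (2.1). ∎

### 2.2 Contaminated sources

Fix $\theta^*\in\Delta$ with $\theta_{\min}=\min_i\theta_i^*>0$. For $0\le\delta\le1$, define
$$\mathcal Q_\delta=(1-\delta)\theta^*+\delta\Delta,\qquad \varrho^\delta(Z)=\max_{q\in\mathcal Q_\delta}q\cdot Z=(1-\delta)\,\theta^*\!\cdot Z+\delta\max Z .$$
The risk measure $\varrho^\delta$ is coherent. Since $\max Z-\theta^*\!\cdot Z\ge\theta_{\min}\operatorname{osc}Z$, we have
$$\varrho^\delta(Z)\ge\varrho^{\delta/2}(Z)+\tfrac12\delta\theta_{\min}\operatorname{osc}Z. \tag{2.3}$$

## 3 The grid-based BCR-SOC/MDP model

We use the finite-horizon model of [12, Section 4], with stages $t=0,\dots,T-1$. A *problem* consists of an initial physical state $s_0$, a compact action set $\mathcal A$, continuous transitions $s_{t+1}=g_t(s_t,a_t,\xi_t)$ and continuous costs $\mathcal C_t(s_t,a_t,\xi_t)$. Discount factors are absorbed into the costs. The optimal values are given by $V_T^*=0$ and
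$$V_t^*(s,h)=\min_{a\in\mathcal A}\varrho_h\big[\mathcal C_t(s,a,\xi)+V_{t+1}^*(s',h+e_\xi)\big],\qquad s'=g_t(s,a,\xi). \tag{3.1}$$
To compare different horizons, we fix the scale of the costs.

**Definition 1.** A problem is *normalized* if there are numbers $\omega_t\ge0$ with $\sum_t\omega_t\le1$ and the following property. Changing $\xi_t$ alone, with all actions and all other observations held fixed, changes the total cost by at most $\omega_t$.

Up to a factor independent of $T$, this includes bounded costs with a fixed discount factor below one. It also includes time averages of Lipschitz costs under contractive dynamics on a bounded state space.

**Definition 2.** A *grid of width $M$* consists of sets $\mathcal Y_0,\dots,\mathcal Y_T$ with at most $M$ points each, an initial point $y_0\in\mathcal Y_0$, and a rule that draws $y_{t+1}\in\mathcal Y_{t+1}$ from a distribution determined by $(t,y_t,\xi_t)$. The grid is *deterministic* if these distributions are point masses. A *grid policy* has the form $a_t=\pi_t(s_t,y_t)$.

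**Example 1.** Algorithm 3 of [12] produces a deterministic grid with the update $y_{t+1}=\operatorname{Rep}_{t+1}(y_t+e_{\xi_t})$, where $\operatorname{Rep}_{t+1}$ is the nearest-point projection. Its points are formed by Bayesian updates and weighted averages, so
$$y\ge h_0\quad\text{and}\quad|y|=|h_0|+t\qquad\text{for all }y\in\mathcal Y_t. \tag{3.2}$$

Let $\mathbb E'$ denote the expectation over the next grid point $y'$, given $(y,\xi)$. The true objective of a grid policy is defined by $J_T=0$ and
$$J_t(s,y,h)=\varrho_h\big[\mathcal C_t(s,a,\xi)+\mathbb E'J_{t+1}(s',y',h+e_\xi)\big],\qquad a=\pi_t(s,y). \tag{3.3}$$
As in [12, Section 5.1], the DM is risk neutral toward its own randomization. The *loss* of the policy is $J_0(s_0,y_0,h_0)-V_0^*(s_0,h_0)$, which is nonnegative. We study
$$\mathcal E^{\rm det}(M,T,h_0)=\sup_{\text{normalized problems}}\ \inf_{\substack{\text{deterministic grids of width }M\\ \text{and grid policies}}}\text{loss},$$
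and the quantity $\mathcal E^{\rm ran}(M,T,h_0)$ obtained by allowing all grids. Both vanish for $M\ge\binom{T+d}{d}$, because the grid can then follow the posterior exactly.

Our lower bounds allow the grid to be tailored to the problem. The grids in our upper bounds do not depend on it.

## 4 Approximate counting on a grid

Fix $\theta^*$ as in Section 2.2 and $\delta\in(0,1]$. Constants in this section depend only on $\theta^*$ and $\delta$. Consider $r$ observations and their count vectors $N_t=\sum_{j<t}e_{\xi_j}$.

For a grid and a function $F(y_r,N_r)$, let $\mathcal R^\delta[F]=\max_Q\mathbb E^QF$. Here $Q$ ranges over the laws under which each observation has conditional distribution in $\mathcal Q_\delta$, given the past observations and grid points. Equivalently, $\mathcal R^\delta[F]$ is obtained by applying $\varrho^\delta[\mathbb E'(\cdot)]$ backward $r$ times.

The next lemma says that a supersolution of this recursion must be large if it is steep at many points. For $\varphi:\mathbb Z^d\to\mathbb R$, let
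$$\nabla^-\varphi(x)=\max_{x'\in\mathbb Z^d:\ \|x'-x\|_1=1}\big(\varphi(x)-\varphi(x')\big)^+ .$$

**Lemma 2.** *There is $c_1>0$ such that, for all large $r$, there are finite sets $\Lambda_t\subset\mathbb Z^d$, $r/2\le t\le r$, with $|\Lambda_t|\ge c_1r^d$ and the following property. Suppose that $\varphi_0,\dots,\varphi_r:\mathbb Z^d\to[0,\infty)$ satisfy*
$$\varphi_t(x)\ge\varrho^\delta\big[\varphi_{t+1}(x+\underline e_\xi)\big]\qquad(x\in\mathbb Z^d,\ t<r). \tag{4.1}$$
*Then, with $\operatorname{avg}$ denoting the arithmetic mean,*

*(i) $\varphi_0(0)\ge c_1\operatorname{avg}_{\Lambda_t}\varphi_t$ for $r/2\le t\le r$;*

*(ii) $\varphi_0(0)\ge c_1\sum_{r/2\le t\le r}\operatorname{avg}_{\Lambda_t}\nabla^-\varphi_t$.*

**Proof.** Draw $q$ uniformly from $\mathcal Q_{\delta/2}$, and then draw the observations independently from $q$. If $q$ were uniform on $\Delta$, then $N_t$ would be uniform on the count vectors of total $t$. Bayes' formula therefore gives, for each such vector $\nu$,
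$$\mathbb P(N_t=\nu)=(2/\delta)^d\binom{t+d}{d}^{-1}\mu_{\nu+\mathbf 1}(\mathcal Q_{\delta/2}).$$
The point $\theta^*$ is interior to $\mathcal Q_{\delta/2}$ relative to $\Delta$. By (2.2), the last factor is at least $1/2$ when $\nu/t$ is close to $\theta^*$ and $t$ is large. Hence there are $b,c>0$ such that, for large $r$,
$$\mathbb P(\underline N_t=x)\ge cr^{-d}\quad\text{whenever } r/2-1\le t\le r\text{ and }\|x-t\underline\theta^*\|_\infty\le2br. \tag{4.2}$$
Let $\Lambda_t=\{x\in\mathbb Z^d:\|x-t\underline\theta^*\|_\infty\le br\}$.

Put $o_t(x)=\operatorname{osc}_\xi\varphi_t(x+\underline e_\xi)$. By (4.1) and (2.3),
$$\mathbb E\varphi_{t-1}(\underline N_{t-1})\ge\mathbb E\varphi_t(\underline N_t)+\tfrac12\delta\theta_{\min}\,\mathbb E\,o_t(\underline N_{t-1}). \tag{4.3}$$
In particular $\varphi_0(0)\ge\mathbb E\varphi_t(\underline N_t)$, and (4.2) gives Part (i).

Since $\underline e_K=0$, we have $\nabla^-\varphi_t(x)\le o_t(x)+\sum_{i\le d}o_t(x-\underline e_i)$. For $x\in\Lambda_t$, each of these $K$ arguments satisfies (4.2) at time $t-1$. Thus
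$$\sum_{x\in\Lambda_t}\nabla^-\varphi_t(x)\le Kc^{-1}r^d\,\mathbb E\,o_t(\underline N_{t-1}).$$
Summing (4.3) over $t$ proves Part (ii). ∎

In the statements below, a hypothesis $M\le cr^d$ with a small constant $c$ also forces $r$ to be large, since $M\ge1$.

**Proposition 1.** *There is $c_2>0$ with the following property. For every deterministic grid of width $M\le c_2r^d$ and every estimate $\hat N:\mathcal Y_r\to\mathbb R^K$ whose coordinates sum to $r$,*
$$\max_{1\le i\le K}\mathcal R^\delta\big[\hat N_i(y_r)-N_{r,i}\big]\ge c_2r .$$

**Proof.** Write $y^\xi$ for the successor of $y$ under the observation $\xi$. Define vectors $u_t(y)\in\mathbb R^K$ by $u_r=\hat N$ and
$$z(y,\xi)=u_{t+1}(y^\xi)-e_\xi,\qquad u_{t,i}(y)=\varrho^\delta\big[z_i(y,\xi)\big].$$
Then $u_{0,i}(y_0)=\mathcal R^\delta[\hat N_i(y_r)-N_{r,i}]$.

Let $S_t(y)=\sum_iu_{t,i}(y)-t$ and $b=\delta\theta_{\min}/2$. Note that $S_r=0$ and $\sum_iz_i(y,\xi)=S_{t+1}(y^\xi)+t$. Also, $u_{t,i}(y)$ lies between the smallest and largest values of $z_i(y,\cdot)$. Apply (2.3) to each coordinate, add the inequalities, and use the subadditivity of $\varrho^{\delta/2}$. This gives
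$$S_t(y)\ge\varrho^{\delta/2}\big[S_{t+1}(y^\xi)\big]+b\max_\xi\|z(y,\xi)-u_t(y)\|_1. \tag{4.4}$$
In particular $S_t\ge0$. Define
$$\varphi_t(x)=\min_{y\in\mathcal Y_t}\big\{S_t(y)+b\|x-\underline u_t(y)\|_1\big\}.$$
The triangle inequality gives
$$\|x+\underline e_\xi-\underline u_{t+1}(y^\xi)\|_1\le\|x-\underline u_t(y)\|_1+\|z(y,\xi)-u_t(y)\|_1 .$$
Together with (4.4), this shows that the functions $\varphi_t$ satisfy (4.1) with $\delta/2$ in place of $\delta$. We use Lemma 2 for that value.

At most $2^dM$ lattice points $x$ satisfy $\|x-\underline u_t(y)\|_\infty<1$ for some $y\in\mathcal Y_t$. At any other $x$, take a minimizing $y$ and a coordinate $i$ with $|x_i-u_{t,i}(y)|\ge1$. A unit step toward $u_{t,i}(y)$ shows that $\nabla^-\varphi_t(x)\ge b$. If $2^dM\le c_1r^d/2$, Lemma 2(ii) therefore yields $\varphi_0(0)\ge c_1br/4$.

On the other hand, $b\le1$ implies
$$\varphi_0(0)\le\sum_i\big(u_{0,i}(y_0)+|u_{0,i}(y_0)|\big)\le2K\max_iu_{0,i}(y_0)^+ .$$
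Hence $\max_iu_{0,i}(y_0)\ge c_1br/(8K)$. ∎

Determinism enters through (4.4). Every discrepancy between the change in $u_t$ and the change in the counts is a function of the observation, and so it is charged by the risk measure. A randomized grid can make mean-zero jumps free of this charge. Such jumps still add variance, which leads to a weaker bound.

**Proposition 2.** *There is $c_3>0$ with the following property. For every grid of width $M\le c_3r^d$ and every $\hat N:\mathcal Y_r\to\mathbb R^K$,*
$$\mathcal R^\delta\big[\|\underline{\hat N}(y_r)-\underline N_r\|_\infty\big]\ge c_3\,r\,M^{-1/(2d)} .$$

**Proof.** Let $\zeta$ be the larger of $1$ and the left-hand side, and put $f(v)=(\zeta^2+v^2)^{1/2}$. For $i\le d$ and $v\in\mathbb R$, define
$$W_{t,i}(y,v)=\max_Q\mathbb E^Qf(v+X_i),\qquad X_i=N_{r,i}-N_{t,i}-\hat N_i(y_r),$$
where the grid is started from $y_t=y$. Dynamic programming gives
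$$W_{t,i}(y,v)=\varrho^\delta\big[\mathbb E'W_{t+1,i}(y',v+\mathbf 1_{\{\xi=i\}})\big].$$
By subadditivity and monotonicity of $\varrho^\delta$, the functions
$$\varphi_t(x)=\min_{y\in\mathcal Y_t}\sum_{i\le d}W_{t,i}(y,x_i)$$
satisfy (4.1). Since $f(v)\le\zeta+|v|$, we have $\varphi_0(0)\le2d\zeta$. Put $A=4d/c_1$. By Lemma 2(i), at least half of the points of $\Lambda_t$ satisfy $\varphi_t(x)\le A\zeta$.

Each function $W_{t,i}(y,\cdot)$ is convex and coercive. Let $v_{t,i}(y)$ be a minimizer. On the interval where $W_{t,i}(y,v)\le A\zeta$, Markov's inequality gives $Q(|v+X_i|\le2A\zeta)\ge1/2$ for every admissible $Q$. As $f''(v)=\zeta^2(\zeta^2+v^2)^{-3/2}$, it follows that on this interval
$$\frac{d^2}{dv^2}\mathbb E^Qf(v+X_i)\ge\frac\lambda\zeta,\qquad\lambda=\tfrac12(1+4A^2)^{-3/2}.$$
Thus $W_{t,i}(y,\cdot)$ is strongly convex there with modulus $\lambda/\zeta$.

Set $B=\frac r3\big(c_1/(4M)\big)^{1/d}$, which is at least $1$ if $c_3$ is small. At most $M(3B)^d\le|\Lambda_t|/4$ lattice points lie at $\ell^\infty$-distance less than $B$ from one of the vectors $(v_{t,i}(y))_{i\le d}$, $y\in\mathcal Y_t$. So at least a quarter of the points of $\Lambda_t$ avoid these cubes and satisfy $\varphi_t(x)\le A\zeta$.

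At such a point $x$, take a minimizing $y$ and a coordinate with $|x_i-v_{t,i}(y)|\ge B$. By strong convexity, a unit step toward $v_{t,i}(y)$ lowers $W_{t,i}(y,x_i)$ by at least $\lambda(B-\frac12)/\zeta\ge\lambda B/(2\zeta)$. Lemma 2(ii) now gives
$$2d\zeta\ge c_1\cdot\frac r2\cdot\frac14\cdot\frac{\lambda B}{2\zeta}.$$
Hence $\zeta^2\ge c\,r^2M^{-1/d}$ for a constant $c>0$. If $c_3$ is small, this exceeds $1$, so $\zeta$ equals the quantity to be bounded. ∎

## 5 Lower bounds for the BCR-SOC/MDP

In this section the inner measure is risk averse. Call $\theta^*\in\Delta$ *regular* if all its coordinates are positive and $w$ has a positive derivative at $\theta_1^*,\dots,\theta_d^*$. Regular points exist because $w$ is concave and strictly increasing near $0$. If $\sigma>0$, almost every point is regular.

Fix a regular $\theta^*$. Constants may now depend on $\theta^*$, $\sigma$ and $\kappa$.

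### 5.1 A problem that elicits the posterior mean

For $a\in[0,1]^d$ let $G(a)=(w(a_1),\dots,w(a_d),0)\in\mathbb R^K$. Define $\ell\in\mathbb R^d$ by $\ell_i=\theta_i^*w'(\theta_i^*)$. Concavity gives $0<\ell_i\le1$. Writing $m=m(h)$, put
$$\Phi(h,a)=\varrho_h\big[G(\underline m)-G(a)\big]-\ell\cdot(\underline m-a).$$
Clearly $\Phi$ is bounded and $\Phi(h,\underline m)=0$. Near $\theta^*$, risk aversion makes any other choice of $a$ costly to first order.

**Lemma 3.** *Let $\delta=\chi\theta_{\min}^2/2$. There are $\eta\in(0,1/2]$, $c_4>0$ and $n_0$ such that, whenever $|h|\ge n_0$ and $\operatorname{tv}(m(h),\theta^*)\le\eta$,*

*(i) $\varrho_h(Z)\ge\varrho^\delta(Z)$ for all $Z$;*

*(ii) $\Phi(h,a)\ge c_4\|\underline m-a\|_\infty$ for all $a\in[0,1]^d$.*

**Proof.** Part (i). By Lemma 1(iii), $\rho_{P_{\theta^*}}(Z)\ge\theta^*\!\cdot Z+2\delta\operatorname{osc}Z$. For small $\eta$ and large $n_0$, Lemma 1(ii) then gives
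$$\varrho_h(Z)\ge\theta^*\!\cdot Z+\delta\operatorname{osc}Z\ge\varrho^\delta(Z). \tag{5.1}$$

Part (ii). Let $Z=G(\underline m)-G(a)$. Choose $\eta_0,b>0$ so that $w$ has slope at least $b$ within distance $2\eta_0$ of each $\theta_i^*$, $i\le d$. If $\eta\le\eta_0$, then $Z_K=0$ and the monotonicity of $w$ imply
$$\operatorname{osc}Z\ge\max_{i\le d}|w(m_i)-w(a_i)|\ge b\eta_0\|\underline m-a\|_\infty .$$
By concavity, $Z_i\ge w_+'(m_i)(m_i-a_i)$ for $i\le d$. The right derivative $w_+'(m_i)$ tends to $w'(\theta_i^*)$ as $m_i\to\theta_i^*$. For small $\eta$, we therefore have
$$\theta^*\!\cdot Z-\ell\cdot(\underline m-a)\ge-\tfrac12\delta b\eta_0\|\underline m-a\|_\infty .$$
The claim follows from (5.1) with $c_4=\delta b\eta_0/2$. ∎

Given a prior $h_0$ and a stage $\tau\le T-2$, let $n=|h_0|+\tau$. We define a problem $\mathsf P_\tau$ with action set $[0,1]^d$. Its physical state is constant, except that $s_{\tau+1}=\xi_\tau$. Its costs are
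$$\begin{aligned}
\mathcal C_t&=-\ell\cdot\underline e_{\xi_t}/n\qquad(t<\tau),\\
\mathcal C_\tau&=\ell\cdot(a_\tau-\underline h_0/n)-G_{\xi_\tau}(a_\tau),\\
\mathcal C_{\tau+1}&=\mathbf 1_{\{\xi_{\tau+1}=s_{\tau+1}\ne K\}},
\end{aligned}$$
and all later costs are zero. Only the action $a_\tau$ matters, and the cost is convex in it. Dividing all costs by $4$ makes the problem normalized.

The terms involving $\ell$ add up to $-\ell\cdot(\underline m-a_\tau)$, where $m=m(h_\tau)$. By Lemma 1(ii), the risk of $\mathcal C_{\tau+1}$ given $\xi_\tau=i$ is $G_i(\underline m)+O(n^{-1/2})$. Hence the risk of the total cost, evaluated at stage $\tau$, is
$$\Phi(h_\tau,a_\tau)+O(n^{-1/2}), \tag{5.2}$$
uniformly in the history and the action. A DM who knows $h_\tau$ can choose $a_\tau=\underline m$. Thus $V_0^*\le Cn^{-1/2}$ for a constant $C$.

### 5.2 Loss of grid policies

We can now prove the main lower bound.

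**Theorem 1.** *Let the inner measure be risk averse and let $\theta^*$ be regular. There is $c>0$ such that the following hold whenever $M\le cT^d$.*

*(i) $\mathcal E^{\rm det}(M,T,T\theta^*)\ge c$.*

*(ii) $\mathcal E^{\rm ran}(M,T,T\theta^*)\ge cM^{-1/(2d)}$.*

*(iii) Suppose also that $\rho_\mu\ge\mathbb E_\mu$. Then for every prior $h_0$ there is $T_0(h_0)$ such that $\mathcal E^{\rm det}(M,T,h_0)\ge c$ if $T\ge T_0(h_0)$.*

The prior in Part (i) already locates $\theta$ to within order $T^{-1/2}$. The difficulty is therefore not a shortage of data. The inner measure guards against sequences of observations that move the posterior mean by a constant, and the grid has to follow them. The additional condition in Part (iii) holds for every spectral outer measure.

**Proof.** Parts (i) and (ii). Take $h_0=T\theta^*$ and consider $\mathsf P_\tau$ with $\tau=r=\lfloor\eta T\rfloor$. Every $h_t$ with $t\le r$ satisfies $\operatorname{tv}(m(h_t),\theta^*)\le t/(T+t)\le\eta$, so Lemma 3 applies when $T$ is large.

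Given a grid policy, set $\underline{\hat N}(y)=n\pi_\tau(y)-\underline h_0$, and choose $\hat N_K$ so that the coordinates sum to $r$. Then $\underline m-a_\tau=(\underline N_r-\underline{\hat N}(y_r))/n$. By (5.2) and Lemma 3, the loss is at least
$$\frac{c_4}{n}\,\mathcal R^\delta\big[\|\underline{\hat N}(y_r)-\underline N_r\|_\infty\big]-O(T^{-1/2}). \tag{5.3}$$
The ratio $r/n$ is bounded away from zero.

For every $i\le K$ we have $\hat N_i-N_{r,i}\le d\|\underline{\hat N}-\underline N_r\|_\infty$. Proposition 1 therefore gives Part (i). Proposition 2 bounds the first term of (5.3) below by a constant multiple of $M^{-1/(2d)}$. Since $M^{-1/(2d)}\ge c^{-1/(2d)}T^{-1/2}$, this absorbs the second term when $c$ is small, and Part (ii) follows.

Part (iii). We first construct probability vectors $q(h)$ which bound $\varrho_h$ from below and drive the posterior mean to $\theta^*$. Let $\chi_0=\chi|h_0|/(|h_0|+1)$. With $m=m(h)$, define
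$$b_i=\mathbf 1_{\{m_i<\theta_i^*\}},\qquad q_i(h)=m_i\big(1+\chi_0(b_i-m\cdot b)\big).$$
For $i\ne j$ we have $\mathbb E_{\mu_h}\theta_i\theta_j=m_im_j|h|/(|h|+1)$. When $|h|\ge|h_0|$, Lemma 1(iii) thus gives
$$q(h)\cdot Z=m\cdot Z+\chi_0\sum_{i<j}m_im_j(b_i-b_j)(Z_i-Z_j)\le\mathbb E_{\mu_h}\rho_{P_\theta}(Z)\le\varrho_h(Z). \tag{5.4}$$

Draw each $\xi_t$ from $q(h_t)$, and put $v_t=\operatorname{tv}(m(h_t),\theta^*)$. Consider the nonnegative function $\Psi(h)=-\sum_i\theta_i^*\,\mathbb E_{\mu_h}\log\theta_i$. The recurrence for the digamma function gives $\Psi(h+e_i)-\Psi(h)=1/|h|-\theta_i^*/h_i$. Consequently,
$$\mathbb E\big[\Psi(h_{t+1})-\Psi(h_t)\mid h_t\big]=-\chi_0v_t/|h_t| ,$$
and $\sum_tv_t/|h_t|<\infty$ almost surely. Moreover, $|v_{t+1}-v_t|\le1/|h_t|$. Whenever $v_t\ge2\epsilon$, the tail of this series from $t$ onward is therefore at least $\epsilon^2$. It follows that $v_t\to0$ almost surely.

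Now consider $\mathsf P_\tau$ with $\tau=T-2$, and let $r=\lfloor\eta T/4\rfloor$. At the first $\tau-r$ stages, bound the risk from below by (5.4). With probability tending to one, $v_{\tau-r}\le\eta/2$. On this event, Lemma 3 applies along every continuation up to stage $\tau$, provided that $T$ is large. The proof of Part (i), started from $(y_{\tau-r},h_{\tau-r})$, then bounds the conditional risk of (5.2) below by a positive constant independent of $h_0$. Off this event, (5.2) is bounded. Since $V_0^*\le Cn^{-1/2}$, the result follows. ∎

### 5.3 Error of the projected Bellman recursion

A DM might store the exact counts and use the grid only to compute values. Theorem 1 does not cover this use. However, the computed values are affected by the same obstruction. The recursion of [12, Section 6] is $\hat V_T=0$ and
$$\hat V_t(s,y)=\min_{a\in\mathcal A}\varrho_y\big[\mathcal C_t(s,a,\xi)+\hat V_{t+1}(s',y^\xi)\big]. \tag{5.5}$$

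**Theorem 2.** *Let the inner measure be risk averse, let $\theta^*$ be regular, and suppose that $w$ also has a positive derivative at $\theta_K^*$. There is $c>0$ with the following property. For each $T$ there are $K$ normalized problems, with no decisions and no physical state, such that every deterministic grid of width $M\le cT^d$ satisfying (3.2) with $h_0=T\theta^*$ has*
$$\hat V_0-V_0^*\ge c$$
*on at least one of them.*

Such a point $\theta^*$ exists whenever $w(1/K)<1$, for example for $\mathrm{AVaR}^\beta$ with $1/K<\beta<1$.

**Proof.** Fix $\eta'\in(0,\eta]$, and let $r=\lfloor\eta'T\rfloor$, $n=T+r$ and $w_i'=w'(\theta_i^*)$. In problem $i$, the cost at each stage $t<r$ is $-w_i'\mathbf 1_{\{\xi_t=i\}}/n$. The cost at stage $r$ is
$$\mathbf 1_{\{\xi_r=i\}}-w(\theta_i^*)-w_i'(h_{0,i}/n-\theta_i^*),$$
and later costs vanish. Division by $L+1$ normalizes the problem.

Write $m=m(h_r)$. By Lemma 1(ii), the risk of the total cost at stage $r$ is
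$$w(m_i)-w(\theta_i^*)-w_i'(m_i-\theta_i^*)+O(n^{-1/2}).$$
Concavity gives $V_0^*\le O(n^{-1/2})$.

In (5.5), the term $w(m_i)$ is replaced by $w(y_{r,i}/n)$. By (3.2), $|y_{r,i}/n-\theta_i^*|\le\eta'$. With $\hat N=y_r-h_0$, the corresponding expression is therefore at least
$$w_i'(\hat N_i-N_{r,i})/n-\eta'\epsilon(\eta')-O(n^{-1/2}),$$
where $\epsilon(\eta')\to0$ as $\eta'\to0$. By (3.2) again, Lemma 3(i) applies at all grid points up to stage $r$. Proposition 1 shows that, for some $i$,
$$\hat V_0\ge c_2w_i'\,r/n-\eta'\epsilon(\eta')-O(n^{-1/2}).$$
The constant $c_2$ does not depend on $\eta'$, and $r/n\ge\eta'/2$ for large $T$. Choose $\eta'$ small, and then $c$ small. ∎

## 6 Grids whose size does not depend on the horizon

We shall use one consequence of Definition 1. Suppose that $\hat V_{t+1}$ is obtained from the future costs by minimizations over actions and by monotone, translation equivariant operations that do not depend on the physical state. Each of these steps is nonexpansive in the supremum norm. Hence, for every reachable $s$ and every $a$,
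$$\operatorname{osc}_\xi\big[\mathcal C_t(s,a,\xi)+\hat V_{t+1}(g_t(s,a,\xi))\big]\le\omega_t. \tag{6.1}$$

### 6.1 The risk-neutral inner measure

When the inner measure is the expectation, it is enough to stop updating after a fixed number of observations.

**Theorem 3.** *Let the inner measure be the expectation. For all $T$, all $h_0$ and all integers $k\ge1$,*
$$\mathcal E^{\rm det}\Big(\binom{k+d}{d},T,h_0\Big)\le(1+2\kappa)\sqrt{K/k}.$$

**Proof.** We may assume $k<T$ and $L=1$. Let $y_t=h_{\min\{t,k\}}$, and use the optimal policy before stage $k$. From stage $k$ on, put $p=m(h_k)$ and use the minimizing actions in
$$\hat V_T=0,\qquad\hat V_t(s)=\min_a\,p\cdot Z_a,\qquad Z_a(\xi)=\mathcal C_t(s,a,\xi)+\hat V_{t+1}(s').$$
Define
$$D(h)=\mathbb E_{\mu_h}\operatorname{tv}(\theta,p)+2\kappa_1|h|^{-1/2}.$$

Write $n=|h|$ and $m=m(h)$. The measure $\mu_{h+e_i}$ is the law of $(1-B)\theta+Be_i$, where $\theta\sim\mu_h$ and $B\sim\mathrm{Beta}(1,n)$ are independent. Hence $\operatorname{osc}_\xi D(h+e_\xi)\le1/(n+1)$. Since $\sum_im_i\mu_{h+e_i}=\mu_h$, we also have
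$$\sum_im_iD(h+e_i)=D(h)-2\kappa_1\big(n^{-1/2}-(n+1)^{-1/2}\big)\le D(h)-\frac{\kappa_1}{\sqrt n\,(n+1)} .$$

Let $\Omega_t=\sum_{j\ge t}\omega_j$. Apply Lemma 1(ii), with comparison point $m$, to the vectors $Z_a(\xi)\pm\Omega_{t+1}D(h+e_\xi)$. Using (6.1) and $\operatorname{tv}(m,p)+\kappa_1n^{-1/2}\le D(h)$, we obtain
$$\big|\varrho_h[Z_a(\xi)\pm\Omega_{t+1}D(h+e_\xi)]-p\cdot Z_a\big|\le\Omega_tD(h).$$
By backward induction, both $V_t^*$ and $J_t$ lie within $\Omega_tD(h)$ of $\hat V_t$ for $t\ge k$. At stage $k$, (2.2) gives
$$J_k-V_k^*\le2D(h_k)\le(1+2\kappa)\sqrt{K/k}.$$
The earlier stages use optimal actions and do not increase this difference. ∎

### 6.2 Randomized rounding

For a general inner measure, we replace projection by reservoir sampling [16], whose robustness to adaptively chosen inputs was studied in [2]. Let $|h_0|\ge T\ge k\ge1$. We use the same grid at every stage,
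$$\Delta_k=\{y\in\Delta:ky\in\mathbb Z^K\},\qquad|\Delta_k|=\binom{k+d}{d}.$$
A point $y$ represents the proportions of the outcomes among $k$ tokens.

Choose $y_0$ with $\|y_0-m(h_0)\|_\infty\le1/k$, and put $\beta_t=1/(|h_0|+t+1)$. After observing $\xi_t$, with probability $k\beta_t$ replace a uniformly chosen token by $\xi_t$. Otherwise leave the tokens unchanged. The policy takes the minimizing actions in
$$\hat V_T=0,\qquad\hat V_t(s,y)=\min_a\rho_{P_y}(Z_a),\qquad Z_a(\xi)=\mathcal C_t(s,a,\xi)+\mathbb E'\hat V_{t+1}(s',y'). \tag{6.2}$$
Solving (6.2) requires no simulation, because $\mathbb E'$ is an interpolation among at most $K$ grid points. The scheme is a Markov chain approximation in the sense of [8]. The quadratic comparison function used below is a standard device for such schemes [6].

**Theorem 4.** *There is a constant $C$, depending only on $K$, $L$ and $\kappa$, with the following property. For every normalized problem with $|h_0|\ge T\ge k$, the loss of this policy and the error $|\hat V_0-V_0^*|$ are both at most $Ck^{-1/2}$.*

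**Proof.** Let $\lambda_t$ be the Lipschitz constant of $\hat V_t(s,\cdot)$ with respect to $\operatorname{tv}$, taken uniformly over reachable $s$. Two grid points at distance $j/k$ can be represented by lists of tokens that differ in $j$ positions. Updating them with the same observation, coin and position does not increase their distance. Updating one point with two different observations gives an expected distance of $\beta_t$.

By (6.1), applied for each fixed $y'$, and by Lemma 1(i),
$$\operatorname{osc}Z_a\le o_t:=\omega_t+\beta_t\lambda_{t+1},\qquad\lambda_t\le\lambda_{t+1}+Lo_t .$$
We have $\lambda_T=0$, $\sum_t\beta_t\le1$ and $\sum_t\omega_t\le1$. It follows that $\lambda_t\le Le^L$ and $\sum_to_t\le1+Le^L$.

Next, let $|h|=|h_0|+t$, write $m=m(h)$, and put
$$D(y,h)=\sqrt k\,\|y-m\|_2^2+k^{-1/2}.$$
For every value of $\xi$,
$$\mathbb E'y'=y+\beta_t(e_\xi-y),\qquad m(h+e_\xi)=m+\beta_t(e_\xi-m),\qquad\mathbb E'\|y'-y\|_2^2\le2\beta_t/k .$$
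Therefore
$$\mathbb E'D(y',h+e_\xi)\le(1+2\beta_t)D(y,h). \tag{6.3}$$
Also $D(y,h)\ge2\|y-m\|_2$ and $D(y,h)\ge|h|^{-1/2}$. With $C_1=L(\sqrt K+\kappa_1)$, Lemma 1(ii) thus gives
$$|\varrho_h(Z_a)-\rho_{P_y}(Z_a)|\le C_1o_tD(y,h). \tag{6.4}$$

Define $A_T=0$ and $A_t=(1+2\beta_t)A_{t+1}+C_1o_t$. We claim that, for every $y\in\Delta_k$, both $V_t^*(s,h)$ and $J_t(s,y,h)$ lie within $A_tD(y,h)$ of $\hat V_t(s,y)$.

Assume this at stage $t+1$ and average over $y'$. By (6.3), the arguments of $\varrho_h$ in (3.1) and (3.3) differ from $Z_a$ by at most $(1+2\beta_t)A_{t+1}D(y,h)$. Nonexpansiveness of $\varrho_h$ and (6.4) then prove the claim at stage $t$.

Finally, $A_0\le e^2C_1(1+Le^L)$ and $D(y_0,h_0)\le(K+1)k^{-1/2}$. ∎

### 6.3 The optimal grid size

Let $M^{\rm det}(\varepsilon,T)$ be the smallest $M$ such that $\mathcal E^{\rm det}(M,T,h_0)\le\varepsilon$ for all priors with $|h_0|\ge T$. Define $M^{\rm ran}(\varepsilon,T)$ in the same way. Combining the preceding results determines both quantities.

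**Theorem 5.** *Let the inner measure be risk averse. There is $\varepsilon_0>0$ such that, for all $T\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$M^{\rm det}(\varepsilon,T)\asymp T^{K-1},\qquad M^{\rm ran}(\varepsilon,T)\asymp\min\{T,\varepsilon^{-2}\}^{K-1}.$$
*The number $\varepsilon_0$ and the implied constants depend only on $K$, $\sigma$ and $\kappa$.*

**Proof.** Take $\varepsilon_0$ smaller than the constant $c$ of Theorem 1. Part (i) of that theorem gives $M^{\rm det}>cT^d$. Part (ii) gives $M^{\rm ran}\ge\min\{cT^d,(c/\varepsilon)^{2d}\}$.

Exact tracking shows that both quantities are at most $\binom{T+d}{d}$. If $k=\lceil C^2\varepsilon^{-2}\rceil$ is at most $T$, Theorem 4 also gives $M^{\rm ran}\le\binom{k+d}{d}$. ∎

## 7 Concluding remarks

The two layers of a Bayesian composite risk measure have different computational effects. Under epistemic risk aversion alone, a deterministic grid of fixed size attains a given accuracy at every horizon. Any aleatoric risk aversion forces such a grid, in the worst case, to have the same order of size as the set of all reachable posteriors. No improvement of the clustering step can avoid this. When the prior sample size is at least the horizon, replacing projection by the interpolation (6.2) does avoid it, at the optimal rate.

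Several questions remain open. We have no horizon-independent upper bound for randomized grids when the prior is fixed and the inner measure is risk averse. We do not know whether the dependence on accuracy in Theorem 3 is optimal. Our constants are not optimized in $K$, and those in the lower bounds tend to zero as the inner measure approaches the expectation. Finally, the analysis is confined to the Dirichlet–categorical family, and it would be useful to extend it to the Poisson and Gaussian models of [12].
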